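\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}

\title{Dominance for treatment comparisons\\
relative to a preferred target:\\
Anderson's inequality for two noncentred populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
The paper asks when one population is closer to a known target than another
under every symmetric bowl-shaped loss. For Gaussian populations, Anderson's
inequality gives the answer when the better one is centred at the target. We
allow both to miss it. For proportional covariances, in every dimension, we
find the exact smallest ratio of the two probabilities over symmetric convex
sets. Dominance holds if and only if it holds for symmetric slabs. For
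arbitrary ordered covariances the same formula is correct within the factor
$e^{0.15}$. Consequently, one-dimensional dominance between any two Gaussian
vectors implies dominance in every norm after dilation by $1.17$. For von
Mises--Fisher populations, dominance in angular distance is decided by the
densities at the preferred direction and its antipode. A recently proposed
Poincar\'e disk score can favour the dominated population. The Busemann
function of the full Fisher metric never does, and it stabilizes the variance.
To construct it we prove the conjecture that this metric defines a Hadamard
manifold in every dimension.
\end{abstract}

\section{Introduction}
\subsection{The criterion can reverse the comparison}
A treatment is often judged by how near its responses fall to a target.
\citet{biswas2016} compare cataract procedures through the departure of the
astigmatism axis from a preferred direction. \citet{banerjee2026} combine
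departure and concentration in a Busemann score on the Poincar\'e disk. They
note that this score, the mean departure and the mean cosine loss can order
two populations differently, and that a clinical ranking needs a justified
criterion.

This raises two questions. When do all losses give the same ranking? Does a
geometric score agree with that ranking when it exists? The first question is
not specific to angles. It arises whenever bias is traded against spread, and
a concentrated directional population is approximately Gaussian in the tangent
plane. We therefore study it for Gaussian and for directional responses.

\subsection{Dominance criterion}
Place the target at the origin of $\mathbb R^p$. We say that $X_1$
\emph{dominates} $X_2$ if
\begin{equation}
 P(X_1\in K)\ge P(X_2\in K)\quad\text{for every convex set }K=-K.
 \label{eq:dominance}
\end{equation}
Equivalently, $EL(X_1)\le EL(X_2)$ for every nonnegative loss $L$ with
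symmetric convex sublevel sets. This is the peakedness order of
\citet{birnbaum1948} and \citet{sherman1955}; \citet{hwang1985} uses a
related order to compare estimators.

For Gaussian vectors, \citet{anderson1955} gives \eqref{eq:dominance} when
$X_1$ is centred and has the smaller covariance. His theorem also covers equal
covariances with means on a common ray. \citet{pinelis2022} gives exact bounds
for a shifted Gaussian measure relative to the centred one. In dimension one,
\citet{horn1988} characterizes the order through the variances and the
densities at zero. \citet{latala2009} passes from one-dimensional tail
comparisons to tail comparisons of norms, up to universal constants, when the
more dispersed vector is a centred Gaussian. We know of no earlier criterion
for two general noncentred populations in dimension above one. The difficulty
is that added noise can bring a noncentred population closer to the target,
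and that the two means need not point in the same direction.

Section~\ref{sec:gaussian} gives an exact criterion for proportional
covariances and a dimension-free two-sided bound for general covariances.
Section~\ref{sec:directional} gives the directional criterion, and
Section~\ref{sec:score} constructs a score that respects it.
Section~\ref{sec:data} revisits the cataract-axis fits. All proofs are in the
appendices.

\section{Gaussian populations and comparison criterion}
\label{sec:gaussian}
\subsection{Sampling model and population contrast}
For $g=1,2$, let $X_g\sim N(a_g,\Sigma_g)$ in $\mathbb R^p$, with $p\ge2$ and
$\Sigma_g$ positive definite. Write $\preceq$ for the positive semidefinite
order. Up to a constant, the log density of $v^\top X_g$ at zero is
\[
 \lambda_g(v)=-\frac12\log(v^\top\Sigma_gv)
 -\frac{(v^\top a_g)^2}{2v^\top\Sigma_gv}.
\]
Define the contrast and the smallest probability ratio by
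\begin{equation}
 \Delta=\min_{\|v\|=1}\{\lambda_1(v)-\lambda_2(v)\},\qquad
 R=\inf_K\frac{P(X_1\in K)}{P(X_2\in K)}.
 \label{eq:contrast}
\end{equation}
The infimum runs over symmetric convex sets with nonempty interior. Dominance
means $R=1$.

A \emph{slab} is a set $\{x:|v^\top x|\le t\}$. Letting $t\to0$ and
$t\to\infty$ gives
\begin{equation}
 R\le\min\{1,e^{\Delta}\}.
 \label{eq:upper}
\end{equation}
Moreover, $\log P(|v^\top X_g|>t)\sim-t^2/(2v^\top\Sigma_gv)$ as
$t\to\infty$. If \eqref{eq:dominance} holds for all slabs, it follows that
\begin{equation}
 \Sigma_1\preceq\Sigma_2\quad\text{and}\quad\Delta\ge0.
 \label{eq:necessary}
\end{equation}

\subsection{Proportional covariances}
A population with a location and one concentration parameter corresponds to
$\Sigma_g=\sigma_g^2\Sigma$. Let $\alpha_g=\Sigma_g^{-1/2}a_g$ be the
standardized means. Then
\begin{equation}
 \Delta=\log\frac{\sigma_2}{\sigma_1}-\Lambda,\qquad
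 \Lambda=\frac{\|\alpha_1\|^2-\|\alpha_2\|^2
 +\|\alpha_1-\alpha_2\|\,\|\alpha_1+\alpha_2\|}{4},
 \label{eq:Lambda}
\end{equation}
because $2\Lambda$ is the largest eigenvalue of
$\alpha_1\alpha_1^\top-\alpha_2\alpha_2^\top$.

\begin{theorem}[Noncentred Anderson inequality]
\label{thm:exact}
Let $\Sigma_g=\sigma_g^2\Sigma$, with arbitrary means. If
$\sigma_1\le\sigma_2$, then
\begin{equation}
 R=\min\Big\{1,\frac{\sigma_2}{\sigma_1}e^{-\Lambda}\Big\}.
 \label{eq:exact}
\end{equation}
Consequently, for any $\sigma_1,\sigma_2>0$ the following are equivalent:
\begin{enumerate}
 \item[(a)] $X_1$ dominates $X_2$;
 \item[(b)] the inequality in \eqref{eq:dominance} holds for all slabs;
 \item[(c)] $\log(\sigma_2/\sigma_1)\ge\Lambda$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:exact}. Its main step shows that a dilation
of any symmetric convex set compensates for a shift at least as well as it
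does for the worst thin slab. This rests on a fourth-cumulant bound for
Gaussian measures restricted to convex sets.

The quantity $\Lambda\ge0$ is the exact reduction in log standard deviation
needed to replace the standardized bias $\alpha_2$ by $\alpha_1$. It depends
on direction as well as size. If both biases have length $r$ and make the
angle $\omega$, then $\Lambda=r^2|\sin\omega|/2$. When $\sigma_1=\sigma_2$ and
$a_2=0$, \eqref{eq:exact} reduces to the classical Cameron--Martin bound
$e^{-\|\alpha_1\|^2/2}$.

\subsection{Unrestricted covariances}
Slabs remain nearly extremal when the covariances have different shapes.

\begin{theorem}[Dimension-free two-sided bound]
\label{thm:general}
For arbitrary means and any $\Sigma_1\preceq\Sigma_2$,
\begin{equation}
 \min\{1,e^{\Delta-0.15}\}\le R\le\min\{1,e^{\Delta}\}.
 \label{eq:general}
\end{equation}
\end{theorem}
By \eqref{eq:necessary}, the covariance order is needed for dominance. Given
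that order, dominance holds if $\Delta\ge0.15$ and fails if $\Delta<0$. The
constant does not depend on $p$, so the result extends to infinite dimensions.

\begin{corollary}[From projections to norms]
\label{cor:norms}
Let $X_1,X_2$ be Gaussian vectors in a separable Banach space, with arbitrary
means and covariances. Suppose that $|f(X_1)|$ is stochastically no larger
than $|f(X_2)|$ for every continuous linear functional $f$. Then, for every
closed symmetric convex set $K$,
\[
 P(X_1\in K)\ge0.86\,P(X_2\in K),\qquad
 P(X_1\in1.17K)\ge P(X_2\in K).
\]
In particular, $\|X_1\|$ is stochastically no larger than $1.17\|X_2\|$.
\end{corollary}
Appendix~\ref{app:general} proves both statements. They apply to small balls
as well as to tails.

\section{Directional populations}
\label{sec:directional}
\subsection{Sampling model and Fisher information}
A von Mises--Fisher population on the unit sphere of $\mathbb R^p$ has density
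$u\mapsto\exp\{\theta^\top u-\psi(\kappa)\}$ relative to the uniform law,
where $\theta\in\mathbb R^p$ and $\kappa=\|\theta\|$. The circle is the case
$p=2$, with $\psi=\log I_0$. Put
\begin{equation}
 A=\psi'=\frac{I_{p/2}}{I_{p/2-1}},\qquad
 B=A'=1-A^2-\frac{(p-1)A}{\kappa},\qquad C=\kappa A,
 \label{eq:ABC}
\end{equation}
where $I_\nu$ is the modified Bessel function. The function $A$ increases from
zero to one, and $B>0$. The Fisher metric is
\begin{equation}
 ds_F^2=B\,d\kappa^2+C\,ds_{\rm sphere}^2.
 \label{eq:fisher}
\end{equation}
Let $\xi$ be the preferred direction, $\phi\in[0,\pi]$ its angle with
$\theta$, and $h=\theta^\top\xi=\kappa\cos\phi$. Here population 1
\emph{dominates} population 2 if the angular distance of its response from
$\xi$ is stochastically no larger. Its expected loss is then no larger for any
increasing function of that distance.

\subsection{A two-point criterion}
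\begin{theorem}[Directional dominance]
\label{thm:sphere}
Population 1 dominates population 2 if and only if
\begin{equation}
 h_1-h_2\ge|\psi(\kappa_1)-\psi(\kappa_2)|.
 \label{eq:twopoint}
\end{equation}
Equivalently, its density is at least as large at $\xi$ and at most as large
at $-\xi$.
\end{theorem}
Appendix~\ref{app:sphere} shows that the relevant log density ratio is concave
or convex. Reducing a stochastic order to endpoint conditions in this way is a
known device \citep{whitt1985,klenke2010}.

The score of \citet{banerjee2026} is
$\beta=\log(\sqrt{1+C}-\sqrt C\cos\phi)$, and smaller values are preferred.
Table~\ref{tab:reversal} shows that it can contradict dominance. Population 1
satisfies \eqref{eq:twopoint}, since $9.696>9.647$, yet the score prefers
population 2.

\begin{table}[!htbp]
 \centering\small
 \caption{Two constructed von Mises populations. The first is better under
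 every increasing angular loss. The disk score favours the second.}
 \label{tab:reversal}
 \begin{tabular}{crrrrr}
 \toprule
 Population & $\phi$ & $\kappa$ & $h$ & $\psi(\kappa)$ & $\beta$\\
 \midrule
 1 & $10^\circ$ & 20 & 19.696 & 17.590 & $-1.721$\\
 2 & $0^\circ$ & 10 & 10.000 & 7.943 & $-1.843$\\
 \bottomrule
 \end{tabular}
\end{table}

\section{A Busemann score that respects dominance}
\label{sec:score}
\subsection{Curvature and the score}
The disk representation matches only the angular coefficient of
\eqref{eq:fisher}. The full metric already has the geometry needed for a
Busemann score.

\begin{proposition}[Curvature]
\label{prop:hadamard}
For every $p\ge2$, the metric \eqref{eq:fisher} on $\mathbb R^p$ is complete,
and all its sectional curvatures are negative at every $\theta\ne0$. It is
therefore a Hadamard manifold.
\end{proposition}
\citet{said2017} proved completeness, checked the curvature numerically for
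$p\le8$, and conjectured the Hadamard property for all $p$.
Appendix~\ref{app:curvature} derives it from a Bessel convexity property due
to \citet{simpson1984}.

Write $d_F$ for the Fisher distance and define
\begin{equation}
 \beta_F(\theta)=\lim_{t\to\infty}\{d_F(\theta,t\xi)-d_F(0,t\xi)\}.
 \label{eq:score}
\end{equation}

\begin{theorem}[Agreement with dominance]
\label{thm:monotone}
If population 1 dominates population 2, then
$\beta_F(\theta_1)\le\beta_F(\theta_2)$. The inequality is strict unless their
angular distances from $\xi$ have the same distribution.
\end{theorem}
The proof is in Appendix~\ref{app:monotone}.

\subsection{Null distribution, test and confidence interval}
Let $\Delta_F=\beta_F(\theta_1)-\beta_F(\theta_2)$, and let
$\widehat\Delta_F$ be its maximum likelihood estimate from independent samples
of sizes $n_1$ and $n_2$.

\begin{corollary}[Known asymptotic variance]
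\label{cor:normal}
At every fixed parameter pair, including zero concentrations,
\[
 \frac{\widehat\Delta_F-\Delta_F}{\sqrt{1/n_1+1/n_2}}\Rightarrow N(0,1)
 \qquad(n_1,n_2\to\infty).
\]
\end{corollary}
The interval $\widehat\Delta_F\pm z_{1-\alpha/2}\sqrt{1/n_1+1/n_2}$ needs no
variance estimate. By Theorem~\ref{thm:monotone}, the limiting probability
that it declares a dominated population better is at most $\alpha/2$.

\section{Cataract-axis illustration}
\label{sec:data}
\citet{banerjee2026} report $(\widehat\phi,\widehat\kappa)=(0.3066,1.5675)$
for 20 SNARE records and $(0.5402,1.5887)$ for 19 VECTIS records. With SNARE
as group 1, the two sides of \eqref{eq:twopoint} are $0.132$ and $0.013$. The
fitted SNARE population is thus better under every increasing angular loss, so
the fitted ordering does not depend on the choice of loss.

The evidence remains weak. An angular arc followed by a radial segment joins
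the two fits with Fisher length below $0.26$. Hence
$|\widehat\Delta_F|<0.26$, whereas the standard error is $0.32$.

\section{Discussion}
\label{sec:discussion}
For Gaussian populations with proportional covariances and for von
Mises--Fisher populations, a comparison under infinitely many losses reduces
to one explicit inequality. In both models it is governed by densities at
extreme positions relative to the target. When neither directional population
dominates, $\beta_F$ supplies one ranking among several defensible ones.

For covariances of different shapes, Theorem~\ref{thm:general} leaves the
range $0\le\Delta<0.15$ undecided. We conjecture that
$R=\min\{1,e^\Delta\}$ whenever $\Sigma_1\preceq\Sigma_2$, but we have not
proved this. The directional results concern losses that depend on angular
distance only. The limit in Corollary~\ref{cor:normal} is pointwise and
assumes the von Mises--Fisher model.

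\begin{thebibliography}{99}\small
\bibitem[Anderson(1955)]{anderson1955} Anderson, T. W. (1955). The integral of
a symmetric unimodal function over a symmetric convex set and some probability
inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\bibitem[Banerjee et al.(2026)]{banerjee2026} Banerjee, B., Biswas, S. and
Prusty, D. (2026). Hyperbolic inference for treatment comparisons relative to
a preferred direction: An application to astigmatism axes. arXiv:2602.07740.
\bibitem[Birnbaum(1948)]{birnbaum1948} Birnbaum, Z. W. (1948). On random
variables with comparable peakedness. \emph{Ann. Math. Statist.} 19, 76--81.
\bibitem[Biswas et al.(2016)]{biswas2016} Biswas, A., Dutta, S., Laha, A. K.
and Bakshi, P. K. (2016). Comparison of treatments in a cataract surgery with
circular response. \emph{Stat. Methods Med. Res.} 25, 2238--2249.
\bibitem[Heintze and Im Hof(1977)]{heintze1977} Heintze, E. and Im Hof, H.-C.
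(1977). Geometry of horospheres. \emph{J. Differential Geom.} 12, 481--491.
\bibitem[Horn(1988)]{horn1988} Horn, P. S. (1988). On the stochastic ordering
of absolute univariate Gaussian random variables. \emph{Ann. Statist.} 16,
1327--1329.
\bibitem[Hwang(1985)]{hwang1985} Hwang, J. T. (1985). Universal domination and
stochastic domination: Estimation simultaneously under a broad class of loss
functions. \emph{Ann. Statist.} 13, 295--314.
\bibitem[Klenke and Mattner(2010)]{klenke2010} Klenke, A. and Mattner, L.
(2010). Stochastic ordering of classical discrete distributions.
\emph{Adv. Appl. Probab.} 42, 392--410.
\bibitem[Lata{\l}a(2009)]{latala2009} Lata{\l}a, R. (2009). On weak tail
domination of random vectors. \emph{Bull. Pol. Acad. Sci. Math.} 57, 75--80.
\bibitem[Lebowitz(1974)]{lebowitz1974} Lebowitz, J. L. (1974). GHS and other
inequalities. \emph{Comm. Math. Phys.} 35, 87--92.
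\bibitem[Pinelis(2022)]{pinelis2022} Pinelis, I. (2022). Exact lower and upper
bounds for shifts of Gaussian measures. arXiv:2205.09266.
\bibitem[Pr\'ekopa(1973)]{prekopa1973} Pr\'ekopa, A. (1973). On logarithmic
concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\bibitem[Said et al.(2017)]{said2017} Said, S., Bombrun, L. and Berthoumieu,
Y. (2017). Warped Riemannian metrics for location-scale models.
arXiv:1707.07163.
\bibitem[Sherman(1955)]{sherman1955} Sherman, S. (1955). A theorem on convex
sets with applications. \emph{Ann. Math. Statist.} 26, 763--767.
\bibitem[Simpson and Spector(1984)]{simpson1984} Simpson, H. C. and Spector,
S. J. (1984). Some monotonicity results for ratios of modified Bessel
functions. \emph{Quart. Appl. Math.} 42, 95--98.
\bibitem[Watson(1944)]{watson1944} Watson, G. N. (1944). \emph{A Treatise on
the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.
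\bibitem[Whitt(1985)]{whitt1985} Whitt, W. (1985). Uniform conditional
variability ordering of probability distributions. \emph{J. Appl. Probab.} 22,
619--633.
\end{thebibliography}

\appendix
\section{Proofs for Gaussian populations}
\subsection{Conditional moments}
Fix a symmetric convex set $K$ with nonempty interior. Let $Z\sim N(0,I)$ and
\[
 V(x)=-\log P(x+Z\in K).
\]
Let $Y$ have the law of $x+Z$ conditioned on $K$, with mean $m$, covariance
$S$ and fourth cumulant tensor $k$. The function $\|x\|^2/2-V(x)$ is the log
Laplace transform of the standard Gaussian measure restricted to $K$. Hence
\begin{equation}
 b:=\nabla V=x-m,\qquad M:=\nabla^2V=I-S,\qquad\nabla^4V=-k.
 \label{eq:derivatives}
\end{equation}
The function $V$ is even. It is convex because marginals of log-concave
functions are log-concave \citep{prekopa1973}. Thus $0\prec S\preceq I$.
Differentiating $\int_Ke^{ps}\exp(-\|e^sy-x\|^2/2)\,dy$ in $s$ gives
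\begin{equation}
 D:=\frac{\partial}{\partial s}\log P(x+Z\in e^sK)\Big|_{s=0}
 =p-E\{(Y-x)^\top Y\}=\tr M+x^\top b-\|b\|^2.
 \label{eq:dilation}
\end{equation}

The next proof uses the sum and difference of two independent copies, a
classical device for cumulant inequalities \citep{lebowitz1974}.

\begin{lemma}[Fourth cumulant]
\label{lem:cumulant}
For every unit vector $u$ and every $z$,
$k(u,u,z,z)\le2z^\top M(I-M)z$.
\end{lemma}
\begin{proof}
Take orthonormal coordinates in which $S$ is diagonal, with entries $s_i$. Let
$Y'$ be an independent copy of $Y$, and put
$Y_+=(Y+Y'-2m)/\sqrt2$ and $Y_-=(Y-Y')/\sqrt2$. Given $Y_+$, the vector $Y_-$
is a standard Gaussian conditioned on a symmetric convex set. It therefore has
conditional mean zero and conditional covariance at most $I$. For any matrix
$\Gamma$,
\[
 E(Y_+^\top\Gamma Y_-)^2\le E\|\Gamma^\top Y_+\|^2
 =\sum_{i,j}\Gamma_{ij}^2s_i.
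\]
The vectors $Y_\pm$ are centred and uncorrelated, each with covariance $S$.
Their joint cumulant with two entries from each is $k/2$. Suppose that
$\Gamma+\Gamma^\top=uz^\top+zu^\top$. By symmetry of $k$, the left side equals
$\sum_{i,j}\Gamma_{ij}^2s_is_j+k(u,u,z,z)/2$. Hence
\begin{equation}
 \tfrac12k(u,u,z,z)\le\sum_{i,j}\Gamma_{ij}^2s_i(1-s_j).
 \label{eq:Gamma}
\end{equation}

We minimize over the skew part of $\Gamma$. Put $w_i=s_i(1-s_i)$. A diagonal
term equals $u_i^2z_i^2w_i$. For $i<j$, the entries $\Gamma_{ij}$ and
$\Gamma_{ji}$ have the fixed sum $u_iz_j+u_jz_i$. Their coefficients in
\eqref{eq:Gamma} have product $w_iw_j$ and sum $w_i+w_j+(s_i-s_j)^2$. The
minimal contribution of the pair is zero if $w_iw_j=0$. Otherwise it is at
most
\[
 (u_iz_j+u_jz_i)^2\frac{w_iw_j}{w_i+w_j}\le u_i^2z_j^2w_j+u_j^2z_i^2w_i,
\]
by the Cauchy--Schwarz inequality. The total is at most
$\|u\|^2\sum_jz_j^2w_j=z^\top M(I-M)z$.
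\end{proof}

\begin{lemma}[Shift against dilation]
\label{lem:shift}
Let $\delta=\min\{1,D\}$. Then $\delta\ge0$ and, for every $z$,
\[
 z^\top b\le\frac\delta2\,(x^\top z+\|x\|\,\|z\|).
\]
\end{lemma}
\begin{proof}
Put $M_t=\nabla^2V(tx)$ and $\bar M=\int_0^1M_t\,dt$. Evenness gives
$\nabla V(0)=0$, so $b=\bar Mx$. For a unit vector $u$, let
$g(t)=u^\top M_tu$. Evenness also gives $g'(0)=0$. Lemma~\ref{lem:cumulant},
applied at $tx$, gives $g''(t)\ge-2x^\top M_t(I-M_t)x$. Integrating by parts
twice,
\begin{align*}
 u^\top\bar Mu&=g(1)-\int_0^1\frac{1-t^2}{2}\,g''(t)\,dt\\
 &\le\tr M+\int_0^1(x^\top M_tx-\|M_tx\|^2)\,dt
 \le\tr M+x^\top b-\|b\|^2=D.
\end{align*}
The first inequality uses $M\succeq0$ and $M_t(I-M_t)\succeq0$, and the second
is Jensen's. Since also $0\preceq\bar M\preceq I$, we have
$0\preceq\bar M\preceq\delta I$. Therefore
$\|b-\delta x/2\|\le\delta\|x\|/2$, which gives the claim.
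\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}
The upper bound is \eqref{eq:upper}. For the lower bound, put
$\ell=\log(\sigma_2/\sigma_1)\ge0$ and
\[
 G(x,s)=\log P(x+Z\in e^s\Sigma_2^{-1/2}K).
\]
This function is smooth, even in $x$ and nondecreasing in $s$. The two log
probabilities to be compared are $G(\alpha_1,\ell)$ and $G(\alpha_2,0)$.

Identify a plane through the origin containing $\alpha_1$ and $\alpha_2$ with
$\mathbb C$. Choose a continuous path with $x(0)=\alpha_2$ and
\[
 x(t)^2=(1-t)\alpha_2^2+t\alpha_1^2,\qquad0\le t\le1.
\]
It ends at $\pm\alpha_1$ and is smooth except possibly at one time. Set
$\gamma=(x^\top\dot x+\|x\|\,\|\dot x\|)/2\ge0$. Since
$\|x\|\,\|\dot x\|=|\alpha_1^2-\alpha_2^2|/2$, we have
$\int_0^1\gamma\,dt=\Lambda$.

Let $c=\min\{1,\ell/\Lambda\}$, with $c=1$ if $\Lambda=0$, and let
$s(t)=c\int_0^t\gamma$. Lemma~\ref{lem:shift}, applied to the set
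$e^{s(t)}\Sigma_2^{-1/2}K$, gives
\[
 \frac{d}{dt}G(x(t),s(t))=cD\gamma-\dot x^\top b
 \ge-(1-c)\delta\gamma\ge-(1-c)\gamma.
\]
As $s(1)=c\Lambda\le\ell$, it follows that
\[
 G(\alpha_1,\ell)\ge G(\alpha_1,c\Lambda)
 \ge G(\alpha_2,0)-(\Lambda-\ell)_+.
\]
This proves \eqref{eq:exact}. Condition (a) implies (b), and (b) implies (c)
by \eqref{eq:necessary}. Since $\Lambda\ge0$, condition (c) gives
$\sigma_1\le\sigma_2$, and then \eqref{eq:exact} gives (a). \qed

\subsection{Proofs of Theorem~\ref{thm:general} and Corollary~\ref{cor:norms}}
\label{app:general}
Put $c_0=0.15$. For $\tau\ge0$, define the Huber function
\[
 H_\tau(t)=\max_{|q|\le\tau}(qt-q^2/2)
 =\tfrac12t^2-\tfrac12(|t|-\tau)_+^2.
\]

\begin{lemma}[Scalar comparison]
\label{lem:huber}
Let $\eta$ be an integrable random variable. Put
$L=-\log Ee^{-\eta^2/2}$ and $\rho=\sqrt{2(L-c_0)_+}$. Then
$-\log Ee^{-H_\tau(\eta)}\ge H_\tau(\rho)$ for all $\tau\ge0$.
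\end{lemma}
\begin{proof}
Let $g(t)=e^{-t^2/2}$ for $t\ge1.6$. On $[0,1.6]$ let $g$ be the tangent line
$e^{-1.28}(3.56-1.6t)$. Then $g$ is convex. Also $g(t)\le e^{-t^2/2}$, because
$g(0)<1$ and $e^{-t^2/2}$ is concave on $[0,1]$ and convex afterwards. The
minimum of $g(t)e^{t^2/2}$ occurs at $t=5/8$ and equals
$2.56\,e^{25/128-1.28}>0.865>e^{-c_0}$. Jensen's inequality now shows that
every integrable $U\ge0$ satisfies
\begin{equation}
 -\log Ee^{-U^2/2}\le c_0+(EU)^2/2.
 \label{eq:jensen}
\end{equation}

Let $F(\tau)=-\log Ee^{-H_\tau(\eta)}$, so that $F(0)=0$ and $F$ is
nondecreasing. Write $E_\tau$ for expectation after tilting by
$e^{-H_\tau(\eta)}$, and take $U=(|\eta|-\tau)_+$. Then
\[
 F'(\tau)=E_\tau U,\qquad-\log E_\tau e^{-U^2/2}=L-F(\tau).
\]
By \eqref{eq:jensen}, $F'\ge\sqrt{\rho^2-2F}$ as long as $2F<\rho^2$. Thus
$\sqrt{\rho^2-2F}$ decreases at a rate of at least one until it vanishes. This
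gives $\rho^2-2F(\tau)\le(\rho-\tau)_+^2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Both $R$ and $\Delta$ are invariant under invertible linear maps, so assume
$\Sigma_1=I$. Then $X_2$ has the law of $T+Z$, where
$T\sim N(a_2,\Sigma_2-I)$ is independent of $Z$. Write $\nabla V(a_1)=\tau v$
with $\tau\ge0$ and $\|v\|=1$, and put $r=v^\top a_1$.

Let $V^*$ be the Legendre transform of $V$. As $0\preceq\nabla^2V\preceq I$,
the function $V^*(\cdot)-\|\cdot\|^2/2$ is convex, and it is even. For
$|q|\le\tau$ it follows that
\[
 V^*(qv)-q^2/2\le V^*(\tau v)-\tau^2/2
 =\tau r-\tau^2/2-V(a_1)\le H_\tau(r)-V(a_1).
\]
Maximizing $qv^\top x-V^*(qv)\le V(x)$ over these $q$ gives
$V(x)-V(a_1)\ge H_\tau(v^\top x)-H_\tau(r)$ for every $x$.

Apply Lemma~\ref{lem:huber} with $\eta=v^\top T$. The densities of
$v^\top X_1$ and $v^\top X_2$ at zero are $e^{-r^2/2}/\sqrt{2\pi}$ and
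$e^{-L}/\sqrt{2\pi}$, so $L\ge r^2/2+\Delta$. Hence
\[
 \log\frac{P(X_2\in K)}{P(X_1\in K)}=\log Ee^{V(a_1)-V(T)}
 \le H_\tau(r)-H_\tau(\rho)\le\frac{(r^2-\rho^2)_+}{2}\le(c_0-\Delta)_+.
\]
Together with \eqref{eq:upper}, this is \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norms}]
For nonsingular vectors in $\mathbb R^p$, the hypothesis gives
\eqref{eq:necessary}. The first inequality follows from $e^{-0.15}>0.86$.
Replacing $X_1$ by $X_1/1.17$ preserves the covariance order and raises
$\Delta$ by $\log1.17>0.15$. This gives the second.

In general, separability and the Hahn--Banach theorem express $K$ as a
countable intersection of slabs $\{|f_j|\le1\}$. It suffices to treat the
vectors $(f_1(X_g),\ldots,f_p(X_g))$ and the cube $[-1,1]^p$. Adding
independent noise $\varepsilon Z$ to both vectors makes them nonsingular. It
preserves the hypothesis, since $P(|y+\varepsilon v^\top Z|\le t)$ is
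nonincreasing in $|y|$. Apply the nonsingular case to the cube
$[-1-\varepsilon',1+\varepsilon']^p$, let $\varepsilon\to0$, and then let
$\varepsilon'\to0$.
\end{proof}

\section{Proofs for directional populations}
\subsection{Proof of Theorem~\ref{thm:sphere}}
\label{app:sphere}
The log densities at $\pm\xi$ are $\pm h-\psi(\kappa)$, so the two stated
conditions are equivalent. Small caps around $\pm\xi$ show that they are
necessary.

For sufficiency, let $t$ be the cosine of the angular distance from $\xi$.
Relative to its law under uniformity, its density in group $g$ is
\[
 f_g(t)=e^{h_gt-\psi(\kappa_g)}\,
 \mathcal I\big(\omega_g\sqrt{1-t^2}\big),\qquad\omega_g=\kappa_g\sin\phi_g.
\]
Here $\mathcal I(y)=\Gamma(\nu+1)(2/y)^\nu I_\nu(y)$ with $\nu=(p-3)/2$. We
use the product formula $\mathcal I(y)=\prod_{i\ge1}(1+y^2/j_i^2)$, where the
$j_i$ are the positive zeros of $J_\nu$ \citep[Section 15.41]{watson1944}. Put
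$c_{gi}=\omega_g^2/(j_i^2+\omega_g^2)<1$. Up to an affine function of $t$,
\[
 \log\frac{f_1(t)}{f_2(t)}
 =-\sum_{i\ge1}\sum_{l\ge1}(c_{1i}^l-c_{2i}^l)\frac{t^{2l}}{l}.
\]
If $\omega_1\ge\omega_2$, this is concave on $[-1,1]$, so $\{f_1\ge f_2\}$ is
an interval. By assumption it contains $1$. If $\omega_1\le\omega_2$, it is
convex, and $\{f_1\le f_2\}$ is an interval containing $-1$. In both cases
$f_1-f_2$ is nonpositive to the left of some point and nonnegative to its
right. It integrates to zero, so the cosine is stochastically at least as
large in group 1. \qed

\subsection{Proof of Proposition~\ref{prop:hadamard}}
\label{app:curvature}
Let $W=\kappa/A=p+\kappa^2/(p+2)+O(\kappa^4)$. Equation \eqref{eq:ABC} and two
differentiations give
\begin{equation}
 \begin{aligned}
 \kappa W'&=\kappa^2+pW-W^2,\\
 \kappa W''&=2\kappa+(p-1-2W)W',\\
 \kappa W'''&=2-2W'^2+(p-2-2W)W''.
 \end{aligned}
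 \label{eq:riccati}
\end{equation}
We claim that, for $\kappa>0$,
\begin{equation}
 W>\kappa+(p-1)/2,\qquad0<W'<1,\qquad W''>0.
 \label{eq:W}
\end{equation}
The convexity is due to \citet{simpson1984}; we include a short proof. All
these inequalities hold near zero. At a first point with $W=\kappa+(p-1)/2$,
the first line of \eqref{eq:riccati} gives $W'=1+(p^2-1)/(4\kappa)>1$, which
is impossible at a contact from above. At a first point with $W'=1$, the
second line then gives $W''<0$, which is also impossible. At a first zero of
$W''$ we would have $0<W'<1$, and the third line would give $W'''>0$. This
proves \eqref{eq:W}.

Put $J=W-\kappa W'=\kappa^2B/A^2$. By \eqref{eq:W}, $J$ is decreasing and
exceeds $(p-1)/2$. Hence $\int^\infty\sqrt B\,d\kappa=\infty$, and the metric
is complete. The ratio $u=\kappa B/A=J/W$ starts at one and has negative
derivative. With $dr=\sqrt B\,d\kappa$ and $f=\sqrt C$, the metric is
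$dr^2+f^2ds_{\rm sphere}^2$, and
\[
 f_r=\frac{A+\kappa B}{2\sqrt{\kappa AB}}=\frac{u^{-1/2}+u^{1/2}}2.
\]
Thus $f_r>1$ and $f_{rr}>0$. Every sectional curvature at $\theta\ne0$ is a
convex combination of $-f_{rr}/f$ and $(1-f_r^2)/f^2$, and both are negative.
By continuity the curvature at the origin is nonpositive. \qed

\subsection{Proofs of Theorem~\ref{thm:monotone} and
Corollary~\ref{cor:normal}}
\label{app:monotone}
We use the following facts about Hadamard manifolds \citep{heintze1977}. From
each point there is a unique unit-speed geodesic ray at bounded distance from
a given ray. The Busemann function of the given ray is $C^2$, and its gradient
is minus the initial velocity of that asymptotic ray.

In particular, $\beta_F$ has gradient of Fisher length one on all of
$\mathbb R^p$. The model is a regular exponential family, so the maximum
likelihood estimate is asymptotically normal with the inverse information as
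covariance. The delta method gives
$\sqrt{n_g}\{\beta_F(\widehat\theta_g)-\beta_F(\theta_g)\}\Rightarrow N(0,1)$.
Independence of the groups proves Corollary~\ref{cor:normal}.

For Theorem~\ref{thm:monotone}, take $\theta$ off the axis $\mathbb R\xi$ and
consider its asymptotic ray. By uniqueness and reflection symmetry, the ray
lies in the plane spanned by $\theta$ and $\xi$. The axis is itself a geodesic
asymptotic to $\{t\xi:t\ge0\}$, so the ray never meets it. Thus $0<\phi<\pi$
along the ray. We have $\kappa\to\infty$, and $\phi\to0$ because $C\to\infty$
and the distance from $\{t\xi:t\ge0\}$ is bounded. Clairaut's relation gives
$C\dot\phi=-c$ for a constant $c>0$.

Use $\phi$ as the parameter. From now on primes denote derivatives in $\phi$,
and subscripts denote derivatives in $\kappa$. Put $y=1/A$ and $z=1/\kappa$,
so that $y'=Jz'$. The unit-speed condition $B\dot\kappa^2+C\dot\phi^2=1$
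becomes
\[
 y'z'+yz=c^{-2}.
\]
Differentiation gives $z'\{(y''+y)+J(z''+z)\}=0$. No arc of constant $\kappa$
is a geodesic, since $C_\kappa>0$. The expression in braces therefore vanishes
identically. On the other hand, differentiating $y'=Jz'$ and using
$y-Jz=W_\kappa$ gives
\[
 (y''+y)-J(z''+z)=\kappa^3W_{\kappa\kappa}z'^2+W_\kappa>0.
\]
Consequently,
\begin{equation}
 y''+y>0>z''+z.
 \label{eq:signs}
\end{equation}

Define $Q_y=y\cos\phi-y'\sin\phi$ and $Q_z=z\cos\phi-z'\sin\phi$. Then
$Q_y'=-(y''+y)\sin\phi<0$, and similarly $Q_z'>0$. By monotonicity both have
limits, possibly infinite, as $\phi\to0$. L'H\^opital's rule, applied to
$y=(y/\sin\phi)/(1/\sin\phi)$, shows that $Q_y$ has the same limit as $y$,
namely one. In the same way $Q_z\to0$. Hence $Q_y<1$ and $Q_z>0$. By
\eqref{eq:W},
\[
 Q_y=JQ_z+W_\kappa\cos\phi>-1.
\]

The score depends only on $(\kappa,\phi)$. Using
$dh=\cos\phi\,d\kappa-\kappa\sin\phi\,d\phi$ and $d\psi=A\,d\kappa$, its
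differential at $\theta$ is
\begin{equation}
 d\beta_F=-B\dot\kappa\,d\kappa-C\dot\phi\,d\phi
 =-\frac{c}{\kappa\sin\phi}\,(dh-Q_y\,d\psi),\qquad|Q_y|<1.
 \label{eq:differential}
\end{equation}
The pair $(h,\psi)$ determines both the score and the law of the angular
distance. It ranges over the epigraph of the strictly convex function
$h\mapsto\psi(|h|)$, whose interior corresponds to points off the axis.
Suppose that population 1 dominates population 2 and that their pairs differ.
The open segment from the second pair to the first lies in this interior. By
\eqref{eq:twopoint}, its direction satisfies $dh\ge|d\psi|$ and $dh>0$. By
\eqref{eq:differential}, $\beta_F$ decreases strictly along it. Continuity at
the endpoints completes the proof. \qed

\end{document}
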